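# Thue–Morse firing order in two weakly inhibitory resonate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in what order two resonate-and-fire neurons fire when inhibition makes both their in-phase and anti-phase states unstable. We treat the model of Miura and Okada with mean input above $I_*=1.587\ldots$, sufficiently weak coupling $K<0$, and an input difference that is at most a small multiple of $|K|$. For equal inputs, almost every solution in which both neurons fire ends up firing in blocks of the Thue–Morse sequence $ABBABAAB\ldots$. The block length is of order $1/|K|$, and it doubles at a sequence of couplings whose successive ratios tend to $1/2$. For unequal inputs, blocks of $2^{k+1}$ spikes are typical in a region of the phase diagram whose boundary we determine. These regions are nested, and for fixed $k$ their width is of order $|K|^{k+1}$. Inside each region, as $K\to0$, the frequency of the blocks measures the input difference.

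## I. INTRODUCTION

The resonate-and-fire model [1] is a damped linear oscillator with a threshold and a reset. Miura and Okada [2] studied a pulse-coupled pair of these neurons. They used a return map of firing times to find where the anti-phase state is stable, and they argued that the in-phase state is never stable.

For weak inhibition and input above $I_*=1.587\ldots$, their results leave neither state stable. Their return map assumes that the neurons alternate, so it cannot say what happens once alternation fails. In what order do the neurons then fire?

Changes of firing order are known in other settings. Leapfrog states, in which two neurons exchange the lead, occur in conductance-based models [3,4]. Periodic and chaotic leapfrog patterns have been traced numerically in FitzHugh–Nagumo pairs [5]. For resonate-and-fire pairs, burst synchronization and chaos were found numerically at strong coupling [6], and a phase theory was developed for weak electrical coupling [7]. To our knowledge, the firing order under weak inhibitory pulses has not been determined.

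In this paper, we show that it follows the Thue–Morse sequence [8] over stretches that grow without bound as the coupling tends to zero. We also find how much difference between the two inputs this order tolerates.

Our method is the doubling renormalization of Lorenz maps, which is classical. Parry [9] showed that the symmetric map of constant slope renormalizes once more each time the slope passes below $2^{1/2},2^{1/4},\ldots$. Asymmetric maps are treated in [10,11]. Cooper and Dutle [12] obtained the Thue–Morse sequence as the limiting order of turns in a greedy duel. What is new here is that the neurons obey such a map, with slope tending to 1 as $K\to0$, and the resulting phase diagram, with errors controlled uniformly in the block length.

In Sec. II, we describe the model and define Thue–Morse order. In Sec. III, we reduce the dynamics to a map of the lag between the neurons and give an exact criterion for each block length. In Sec. IV, we derive the phase diagram. We also settle the example $K=-0.5$, $I=11$ of [2].

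## II. MODEL

The neurons $i=A,B$ obey

$$\dot x_i=-x_i-10y_i+I_i+K\sum_n\delta(t-t_n),\qquad \dot y_i=10x_i-y_i, \tag{1}$$

where the $t_n$ are the firing times of the other neuron. A neuron fires when $y_i$ reaches 1 and is then reset to $(0,-1)$. The model of [2] has $I_A=I_B$. We write $\epsilon=-K>0$ and $I=(I_A+I_B)/2$.

Between a reset at $t_0$ and the next spike,

$$y_i(t)=Y_i(t-t_0)-\epsilon\sum_{t_0<t_n<t}h(t-t_n),\qquad h(t)=e^{-t}\sin10t. \tag{2}$$

We call $t-t_0$ the age of the neuron. Here $Y_{A,B}=Y\pm\frac12(I_A-I_B)H$, where

$$Y(t)=-1+\int_0^te^{-s}\big[(10+I)\sin10s+\cos10s\big]\,ds,\qquad H(t)=\int_0^th(s)\,ds .$$

Let $T_c=\arctan(10)/10$, and let $I_*=1.587\ldots$ be the input for which $Y(2T_c)=1$. This is where the neutral stability line $I=-5.056553K+1.587449$ of [2] meets $K=0$. **We fix $I>I_*$ throughout.** Constants in $O(\cdot)$ depend only on $I$ unless stated otherwise.

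The zeros of $Y'$ are simple and $\pi/10$ apart. Since $Y'$ is positive at $0$ and at $2T_c<\pi/10$, it is positive in between. So $Y(P)=1$ for a unique $P<2T_c$, which is the free period. Define

$$v=Y'(P),\qquad \lambda=\frac{h'(0)+h'(P)}{v},\qquad \eta=\frac{\epsilon h(P)}{v},\qquad d=\frac{H(P)\,(I_A-I_B)}{\epsilon\,h(P)}. \tag{3}$$

The identity $h'(t)=\sqrt{101}\,e^{-t}\sin 10(T_c-t)$ gives $|h'(P)|<10=h'(0)$. Hence $\lambda>0$. The quantity $d$ is the scaled input difference. For $|d|\le1$, the free periods of the two neurons are $P_{A,B}=P\mp\eta d/2+O(\epsilon^2)$.

By a *solution* we mean one in which both neurons fire at least once, and never at the same instant. At the first spike of the neuron that starts later, the other neuron has some age $T$ and has received no pulse since its reset. This $T$, together with the label of the neuron, determines the future. "Almost every" and "countably many" refer to $T$.

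The *firing word* of a solution lists the labels of its spikes in order of time. The Thue–Morse blocks are

$$W_0=AB,\quad \bar W_0=BA,\qquad W_{k+1}=W_k\bar W_k,\quad \bar W_{k+1}=\bar W_kW_k .$$

Thus $W_1=ABBA$, $W_2=ABBABAAB$, and $W_k$ has $2^{k+1}$ letters. A solution *has order $k$* if its firing word, after a finite transient, is a concatenation of copies of $W_k$ and $\bar W_k$. Order $k+1$ implies order $k$.

## III. THEORY OF FIRING ORDER

### A. Return map of the lag

A *doublet* is a pair of consecutive spikes, one from each neuron, at times $t_A$ and $t_B$ that differ by $O(\epsilon)$. Its *lag* is $u=(t_B-t_A)/\eta$. It reads $AB$ if $u>0$ and $BA$ if $u<0$.

Since $h\ge0$ on $[0,2T_c]$, pulses can only delay firing. For small $\epsilon$ and $|d|\le1$, a neuron that has received at most two pulses has strictly increasing $y$ up to age $2T_c$. It therefore fires at age $P+O(\epsilon)$, too early to receive a third pulse. So the threshold equations below give the true firing times.

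**Theorem 1.** *There are $\epsilon_*,d_*>0$ such that the following holds for $0<\epsilon<\epsilon_*$ and $|d|\le d_*$. There is a piecewise smooth increasing homeomorphism $g=g(\cdot\,;d)$ of $\mathbb R$ with*

$$g(0)=-1+d+O(\epsilon),\qquad \log g'=\lambda\epsilon+O(\epsilon^2),\qquad \partial_dg=1+O(\epsilon). \tag{4}$$

*Put $\bar g(u;d)=-g(-u;-d)$. Apart from one alternating periodic state, every solution eventually consists of consecutive doublets. Their lags lie in $J_0=[g(0),\bar g(0)]$ and obey*

$$u_{m+1}=G(u_m),\qquad G(u)=\begin{cases}g(u),&u>0,\\ \bar g(u),&u<0.\end{cases}$$

At break points, we read bounds on derivatives as bounds on difference quotients.

**Proof.** *The map.* Let $A$ fire at time $0$ and $B$ at time $\eta u>0$. Write their next interspike intervals as $P+\eta p$ and $P+\eta q$, so that the next lag is $u'=u+q-p$. The reset of $B$ erases the pulse that $A$ has just sent. The threshold conditions are therefore

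$$\begin{aligned}
&Y_A(P+\eta p)-\epsilon h\big(P+\eta(p-u)\big)-\epsilon\chi\, h(-\eta u')=1,\\
&Y_B(P+\eta q)-\epsilon(1-\chi)\,h(\eta u')=1,
\end{aligned}\tag{5}$$

where $\chi=1$ if $u'<0$ and $\chi=0$ if $u'>0$.

Fix $\chi$, subtract $Y(P)=1$, and divide by $\epsilon h(P)$. The resulting equations are smooth up to $\epsilon=0$, where they read $p=1-d/2$ and $q=d/2$. The implicit function theorem gives a smooth solution

$$u'=\phi_\chi(u,\epsilon,d)=u-1+d+O(\epsilon)$$

for $|u|\le4$, $|d|\le1$ and small $\epsilon\ge0$. Differentiating (5) in $u$ gives

$$v\,\partial_up=-\epsilon\big[h'(P)+\chi h'(0)\big]+O(\epsilon^2),\qquad v\,\partial_uq=\epsilon(1-\chi)h'(0)+O(\epsilon^2).$$

The index $\chi$ cancels in the difference, so

$$\log\partial_u\phi_\chi=\lambda\epsilon+\epsilon^2R_\chi(u,\epsilon,d) \tag{6}$$

with $R_\chi$ smooth.

Because $h(0)=0$, the two systems (5) coincide when $u'=0$. Thus $\phi_0$ and $\phi_1$ have the same zero $c$. Let $g=\phi_1$ on $[-4,c]$ and $g=\phi_0$ on $[c,4]$, and extend $g$ affinely with slope $e^{\lambda\epsilon}$. This gives (4). Exchanging the neurons gives $\bar g$.

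For $d_*\le1/4$ and small $\epsilon$, we have $g(0)<g(u)\le u-\frac12$ on $(0,3]$, and symmetrically for $\bar g$. So any lag with $|u|\le3$ enters $J_0$ and stays there, and its sign changes infinitely often.

*Reaching a doublet.* Suppose neuron $i$ receives its first pulse at age $T$. If it receives no other, it fires a time $S_i(T)$ later, where

$$Y_i(T+S_i)-\epsilon h(S_i)=1. \tag{7}$$

This is the return map of [2]. In the $C^1$ sense on $[0,P+\eta]$,

$$S_{A,B}(T)=P-T+\eta\left[\frac{h(P-T)}{h(P)}\mp\frac d2\right]+O(\epsilon^2).$$

If $3\eta<T<P_i$, then $0<S_i(T)<\min(P_A,P_B)$, so the neurons continue to alternate. Moreover, again in $C^1$,

$$S_B(S_A(T))=T-\eta\left[\frac{D(T)}{h(P)}-d\right]+O(\epsilon^2),\qquad D(T)=h(P-T)-h(T). \tag{8}$$

For $|w|\le P/2$ we have

$$D(\tfrac P2-w)=2e^{-P/2}\cos5P\,\cosh w\,\cos10w\,\big(\tan10w-\tan5P\,\tanh w\big). \tag{9}$$

Since $P<2T_c$, we have $0<\tan5P<10$. Hence $P/2$ is the only zero of $D$ in $[0,P]$, and $D'(P/2)<0$. For small $d_*$ and $\epsilon_*$, the increasing map (8) then has exactly one fixed point, which is repelling.

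If all intervals between consecutive spikes exceed $3\eta$, every second one belongs to a bounded monotone orbit of (8). That orbit must be the fixed point, which is the alternating state. Every other solution reaches a doublet with $|u|\le3$. ∎

The maps (7) and $G$ are piecewise smooth with nonzero derivative. So a countable or null set of lags corresponds to a countable or null set of $T$. In particular, simultaneous firing occurs for only countably many $T$.

### B. Existence of Thue–Morse order

We assume the conditions of Theorem 1, with $\epsilon_*$ small enough that $\inf g'>1$. Define

$$g_0=g,\quad \bar g_0=\bar g,\qquad g_{k+1}=\bar g_k\circ g_k,\quad \bar g_{k+1}=g_k\circ\bar g_k .$$

If $2^k$ consecutive doublets spell $W_k$, the first lag is positive and they advance it by $g_k$. If they spell $\bar W_k$, it is negative and they advance it by $\bar g_k$. Let $G_k$ equal $g_k$ for $u>0$ and $\bar g_k$ for $u<0$.

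Put $l_k=g_k(0)$ and $r_k=\bar g_k(0)$. Then

$$r_{k+1}=g_k(r_k),\qquad l_{k+1}=\bar g_k(l_k),\qquad l_k(d)=-r_k(-d),$$

and these quantities increase with $d$. At $d=0$, write $b_k=r_k=-l_k$, and let $\sigma_k>1$ be the mean slope of $g_k$ on $[0,b_k]$. Then

$$b_{k+1}=(\sigma_k-1)\,b_k>0. \tag{10}$$

The criterion for order $k$ involves the function

$$\Phi_k(d)=r_{k+1}-r_k=g_k(r_k)-r_k .$$

It increases with $d$, because $g_k(u;d)-u$ increases in both variables. Note that $\Phi_k(-d)=l_k-l_{k+1}$ and $\Phi_0<0$.

**Theorem 2.** *Let $k\ge1$, under the conditions of Theorem 1.*

*(a) If $\Phi_k(|d|)\le0$, every solution has order $k$, except for countably many whose firing word ends in $W_jW_jW_j\ldots$ with $j<k$.*

*(b) If $\Phi_k(|d|)>0$, almost no solution has order $k$.*

**Proof.** By symmetry, take $d\ge0$. Then $r_j\ge b_j>0$ for all $j$.

(a) We first show that $\Phi_{j+1}(d)\le0$ implies $\Phi_j(d)<0$. Otherwise $r_{j+1}\ge r_j$, so $g_j(r_{j+1})\ge r_{j+1}>0$. This gives

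$$r_{j+2}=\bar g_j\big(g_j(r_{j+1})\big)\ge\bar g_j(r_{j+1})>r_j+r_{j+1},$$

a contradiction. Hence $\Phi_j(\pm d)<0$ for $j<k$, and $\Phi_k(\pm d)\le0$.

For $j\le k$ we also have $l_j<0$, since $r_j\ge g_j(r_j)>l_j+r_j$. So the intervals $J_j=[l_j,r_j]$, $j\le k$, are strictly nested and contain $0$ in their interiors. Each $G_j$ maps $J_j\setminus\{0\}$ into $J_j$.

For $j<k$,

$$\bar g_j\big(g_j(r_{j+1})\big)=r_{j+2}\le r_{j+1}<r_j=\bar g_j(0).$$

This inequality and its mirror image give

$$g_j<0\ \text{ on }[0,r_{j+1}],\qquad \bar g_j>0\ \text{ on }[l_{j+1},0]. \tag{11}$$

Thus $G_{j+1}=G_j^2$ on $J_{j+1}\setminus\{0\}$. By induction, for $j\le k$, a lag in $J_j$ produces $W_j$ or $\bar W_j$ according to its sign and then returns to $J_j$. A solution that enters $J_k$ therefore has order $k$.

Now consider an orbit of $G_j$ in $J_j$, with $j<k$. If two consecutive terms have the same sign, the second lies in $J_{j+1}$. If the signs always alternate, the firing word ends in $W_{j+1}W_{j+1}\ldots$. In that case the positive terms form a bounded orbit of the expanding map $g_{j+1}$, so they equal its unique fixed point. This happens for countably many solutions. Theorem 1 and induction on $j$ give (a).

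(b) Let $Z$ be the set of points that have a $G_k$-orbit contained in $J_0$, where either branch may be used at $0$. This set is compact.

Let $\xi$ be the fixed point of $g_k$. The hypothesis says that $r_k>\xi$. So for small $\kappa>0$, the interval $(-\kappa,0)$ is mapped above $\max(\xi,0)$, and from there orbits increase to infinity. Hence $Z$ is disjoint from $(-\kappa,0)$.

If $Z$ contained an interval, its images would lie in $Z$ and would grow until one had $0$ in its interior. This is impossible, so $Z$ is nowhere dense.

Take a solution of order $k$ other than the alternating state. Its blocks must be aligned with its doublets. Otherwise its firing word would split into pairs $AB$, $BA$ at both parities, and the lag would never change sign. The lags at the starts of the blocks thus eventually lie in $Z$. All late lags then lie in a finite union of homeomorphic images of $Z$, which is closed and nowhere dense.

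On the other hand, for a piecewise $C^2$ interval map with finitely many pieces and $\inf|G'|>1$, the limit set of almost every orbit contains an interval [13]. Applying this to $G$ on $J_0$ gives (b). ∎

## IV. RESULTS

We now locate the regions in which the criterion holds. Put $s_j=\exp(2^j\lambda\epsilon)$.

**Theorem 3.** *Fix $I>I_*$. There are $\epsilon_*,d_*>0$, numbers $\epsilon_k$ and functions $d_k(\epsilon)$ with the following property. For $k\ge1$, $0<\epsilon<\epsilon_*$ and $|d|\le d_*$, all but countably many solutions have order $k$ if*

$$\epsilon\le\epsilon_k\quad\text{and}\quad |d|\le d_k(\epsilon),$$

*and almost no solution has order $k$ otherwise. These regions are nested, and*

$$\epsilon_k=\frac{\ln2}{\lambda\,2^k}+O(4^{-k}), \tag{12}$$

$$d_k(\epsilon)=\frac{\lambda\epsilon\,\big[\,2-s_k+O(k\epsilon)\,\big]}{s_k\,(s_k-1)}\prod_{j=0}^{k-1}(s_j-1). \tag{13}$$

*The constants in $O(\cdot)$ do not depend on $k$.*

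**Proof.** By Theorem 2, we must solve $\Phi_k(|d|)\le0$. Nesting was shown in its proof.

*Equal inputs.* By (10) and (4),

$$\Phi_k(0)=(\sigma_k-2)\,b_k,\qquad \log\sigma_k=2^k\lambda\epsilon\,\big(1+O(\epsilon)\big). \tag{14}$$

The function $\sigma_k(\epsilon)$ is continuous and tends to 1 as $\epsilon\to0$. We show that it is strictly increasing near any $\epsilon$ where $\sigma_k=2$. At such a point, $2^k=O(1/\epsilon)$.

By (11) and induction, the intermediate values of the composition $g_k(u)$ lie in $J_0\setminus\{0\}$ for all $u\in[0,b_k]$. The only break point of $g$ or $\bar g$ in $J_0$ is its zero. So only the last factor can meet a break point, and it does so at $u=c_k:=g_k^{-1}(0)\in(0,b_k)$. On each of $[0,c_k]$ and $[c_k,b_k]$, therefore, $g_k$ is a fixed composition of $2^k$ of the smooth maps $\phi_\chi$ and their reflections. The same compositions apply for nearby $\epsilon$.

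Each factor has $\epsilon$-derivative $O(1)$, and every partial composition has slope between 1 and $O(1)$. Hence $b_k$ and $c_k$ have $\epsilon$-derivatives $O(2^k)=O(1/\epsilon)$. So do all intermediate images of the points $\tau c_k$ and $c_k+\tau(b_k-c_k)$, for fixed $\tau\in[0,1]$. By (6), the logarithmic slope of each factor along these orbits has total $\epsilon$-derivative

$$\lambda+O(\epsilon)+O(\epsilon^2)\,O(1/\epsilon)>0 .$$

Integrating over $\tau$, we see that the mean slopes $\sigma^-$ and $\sigma^+$ of $g_k$ on the two intervals strictly increase. Since $\sigma^-c_k=b_k$ and $\sigma^+(b_k-c_k)=b_{k+1}$, we have

$$\sigma_k-1=\sigma^+\,(1-1/\sigma^-).$$

So $\sigma_k$ strictly increases as well.

It follows that $\sigma_k-2$ has at most one zero in $(0,\epsilon_*)$, and that it changes sign there. Call this zero $\epsilon_k$. For the finitely many $k$ with no zero, put $\epsilon_k=\epsilon_*$. Then (14) gives (12). For $\epsilon>\epsilon_k$ we have $\Phi_k(|d|)\ge\Phi_k(0)>0$.

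*Unequal inputs.* Let $\epsilon\le\epsilon_k$, so that $2^k\epsilon=O(1)$. By (4) and the chain rule,

$$g_k'-1=(s_k-1)\big(1+O(\epsilon)\big),$$

$$\partial_dg_k=\big(1+O(\epsilon)\big)\sum_{j<2^k}e^{j\lambda\epsilon}=\big(1+O(\epsilon)\big)\frac{s_k-1}{\lambda\epsilon}. \tag{15}$$

The estimate (15) also holds for $\partial_dr_k$ and $\partial_dl_k$. Therefore

$$\partial_d\Phi_k=\partial_dg_k+(g_k'-1)\,\partial_dr_k=\big(1+O(\epsilon)\big)\frac{s_k(s_k-1)}{\lambda\epsilon}.$$

From (10) and (14),

$$\sigma_k=s_k+O(\epsilon),\qquad b_k=\big(1+O(k\epsilon)\big)\prod_{j<k}(s_j-1).$$

Since $\Phi_k(0)\ge-b_k\ge-b_1$ and $b_1=O(\epsilon)$, the increasing function $\Phi_k$ has a unique zero $d_k\in[0,d_*)$ when $\epsilon_*$ is small. Dividing $-\Phi_k(0)$ by the slope of $\Phi_k$ gives (13). ∎

For identical neurons, the theorem describes an infinite cascade.

**Corollary 1.** *Let $I_A=I_B>I_*$, $\epsilon<\epsilon_*$ and $\epsilon_{k+1}<\epsilon\le\epsilon_k$. Almost every solution has order $k$ but not order $k+1$. After a transient, any $2^{k+1}$ consecutive spikes of such a solution spell a subword of the Thue–Morse sequence, and*

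$$2^{k+1}\ge\frac{\ln 2}{\lambda|K|}-O(1).$$

**Proof.** The first claim and the bound follow from Theorem 3. A run of $2^{k+1}$ spikes lies within two adjacent blocks. All four pairs formed from $W_k$ and $\bar W_k$ occur in $W_{k+3}$. ∎

The firing word is nevertheless aperiodic for all but countably many solutions. Indeed, $G$ is expanding, so different lags give different words.

For fixed $k$, (13) shows that the $k$th region ends in a cusp at $K=0$:

$$|I_A-I_B|\le\big(1+O_k(|K|)\big)\,\frac{h(P)}{H(P)}\;2^{k(k-3)/2}\,\lambda^k\,|K|^{k+1}. \tag{16}$$

Here $O_k$ allows the constant to depend on $k$. Inside the cusp, the firing word records the input difference.

**Corollary 2.** *Fix $k\ge1$, and let $d=\rho\,d_k(\epsilon)$ with $|\rho|\le1$ and $\epsilon$ small. For all but countably many solutions, after a transient, the number $n$ of blocks $W_k$ among any $m$ consecutive blocks satisfies*

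$$\Big|\,n-\frac{1+\rho}{2}\,m\,\Big|\le1+O_k(m\epsilon).$$

**Proof.** All but countably many solutions enter $J_k$, and we count blocks from then on. We have $d_k=2^{-k}b_k(1+O_k(\epsilon))$. By (15),

$$l_k=b_k\big(\rho-1+O_k(\epsilon)\big),\qquad r_k=b_k\big(\rho+1+O_k(\epsilon)\big).$$

Since $G_k'=1+O_k(\epsilon)$, a block $W_k$ changes the lag by $b_k(\rho-1+O_k(\epsilon))$. A block $\bar W_k$ changes it by $b_k(\rho+1+O_k(\epsilon))$. The total change over $m$ blocks is at most $|J_k|=b_k(2+O_k(\epsilon))$ in absolute value, which gives the claim. ∎

For $I=11$ we have $P\approx0.1573$, $\lambda\approx0.509$ and $h(P)/H(P)\approx9.42$. The leading terms of (12) and (16) are as follows.

| $k$ | Spikes per block | Largest $\lvert K\rvert$ | Largest $\lvert I_A-I_B\rvert$ as $K\to0$ |
|---|---|---|---|
| 1 | 4 | 0.68 | $2.4\,K^2$ |
| 2 | 8 | 0.34 | $1.2\,\lvert K\rvert^3$ |
| 3 | 16 | 0.17 | $1.2\,K^4$ |
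| 4 | 32 | 0.085 | $2.5\,\lvert K\rvert^5$ |

Theorem 3 gives no value for $\epsilon_*$, so these entries are only asymptotic. They suggest order 1 at $K=-0.5$, the unstable example in Fig. 3(b) of [2]. This can be checked directly.

**Theorem 4.** *For $K=-0.5$ and $I_A=I_B=11$, almost every solution has order 1 but not order 2.*

**Proof.** On $[0,0.2]$, we have $0\le h<0.86$, $h(t)\le10t$ and $|h'|\le10$, and $h'$ decreases. On $[P,0.2]$, $Y'$ decreases and exceeds 15. Also

$$Y(0.2)>1.71>1+\tfrac12(0.86+0.43).$$

So each neuron fires with $\dot y>0$ at an age in $[P,0.2]$, after at most two pulses.

The return map $S$ of (7) is decreasing. A solution that alternates forever therefore converges to a cycle $\{T,T'\}$ of $S$. By (7), $h(T)=h(T')$, and $T+T'\le0.2<2T_c$. Formula (9), with $T+T'$ in place of $P$, forces $T=T'$. At this fixed point $S'<-1$, because $h'(T)>0$. Hence in every solution but the anti-phase state, some neuron fires twice in succession.

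We now measure lags in units of time, and call a lag $u>0$ and the size of the next lag $w$. The leader changes when $u<c$, and then

$$Y(u+P+w)-\tfrac12\big[h(P+w)+h(w)\big]=1,\qquad \frac1{g'}=1-\frac{h'(P+w)+h'(w)}{2\,Y'(u+P+w)} .$$

Setting $w=0$ gives $c\approx0.0245$, and setting $u=0$ gives $w=b_0\approx0.0315$. Thus a repeated spike puts the lag in $J_0=[-b_0,b_0]$. By monotonicity, the endpoint values bound the numerator between 5.5 and 9.2, and $Y'$ between 16.2 and 16.8.

For $c<u\le b_0$, we have $T=S(u)\in(0.15,P)$ and $w=S(T)<0.01$, and

$$\frac1{g'}=\left[1-\frac{h'(T)}{2Y'(u+T)}\right]\left[1-\frac{h'(w)}{2Y'(T+w)}\right].$$

The two factors lie in $(1,1.03)$ and $(0.715,0.73)$.

Altogether, $1.19<g'<1.40$ on $[0,b_0]$. Extend $g$ affinely with slope 1.3. Then $\sigma_0<2$, so $J_0$ is invariant and the lag cannot keep one sign. The proof of Theorem 2 now applies with $d=0$. Finally,

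$$\sigma_1<1.40^2<2<1.19^4<\sigma_2,$$

so $\Phi_1(0)<0<\Phi_2(0)$. ∎

## V. SUMMARY AND DISCUSSION

We determined the firing order of two weakly inhibitory resonate-and-fire neurons with mean input above $I_*$ and nearly equal inputs. When both fire, they typically settle into doublets whose leader keeps changing. For equal inputs, the order agrees with the Thue–Morse sequence over windows of order $1/|K|$ spikes. Blocks of $2^{k+1}$ spikes tolerate an input difference of order $|K|^{k+1}$, and their frequency measures that difference, although the two firing rates are exactly equal.

Two features of the model produce this behavior. First, the reset erases the leader's pulse, so the follower gains a nearly fixed amount on every cycle. This is the asymmetry that Miura and Okada used to argue that the in-phase state is unstable. Second, pulses act on $x$ while the threshold acts on $y$. Hence $h(0)=0$, each branch of the lag map is continuous, and its slope is $1+\lambda|K|+O(K^2)$.

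The averaged phase equation corresponding to (8) shows only that the lag tends to zero. The Thue–Morse order comes from the small excess of the slope over 1, which first-order averaging discards. It needs no tuning of the input to a critical value.

Several questions remain. We have no explicit bound on $\epsilon_*$, and Theorem 4 treats only one finite coupling. We did not consider solutions in which one neuron stays silent. We also do not know what replaces the Thue–Morse order for three or more neurons.
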